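# The attainable constants in sup-norm adaptive estimation on periodic Sobolev and Besov classes with finite indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic function of $d$ variables is observed in Gaussian white noise, and the risk is measured by the $p$th moment of the sup-norm error. We take an arbitrary collection of $L_q$-Sobolev and Besov balls, with $1<q<\infty$, smoothness above $d/q$ and finite second Besov index. A necessary and sufficient condition is given for a list of asymptotic risk constants, one for each ball, to be attained by a single estimator. On the collection of all these balls there is a smallest list. It is expressed through sharp Gagliardo–Nirenberg constants and is attained by an explicit wavelet estimator tuned only to $p$ and the noise level. We also find the limit of the loss of efficiency under adaptation. For the $L_2$-Sobolev grids of Tsybakov (1998) with bounded gaps, it equals $[2(p+2)]^{1/2}$.

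*Key words and phrases.* Gaussian white noise, adaptive estimation, sup-norm, exact constants, block thresholding, loss of efficiency.

## 1. Introduction

At the level of rates, one wavelet estimator can adapt to many different scales of function classes [Donoho, Johnstone, Kerkyacharian and Picard (1995)]. At the level of constants, estimators for the sup-norm and pointwise risks have been designed for one scale at a time. For Hölder classes in sup-norm, see Korostelev (1993) and Donoho (1994) on known smoothness, and Lepski (1992) on adaptation. For pointwise adaptation, see Lepski and Spokoiny (1997) and Klemelä and Tsybakov (2001). The last paper treats general scales in several dimensions, with kernels obtained from the optimal recovery problem of the given scale.

The closest work to ours is Tsybakov (1998). He considers the sup-norm risk on univariate $L_2$-Sobolev balls of known radius, with smoothness in a growing finite grid. He finds a normalization for which the best possible maximum of the risks over the grid tends to 1. He also determines the loss of efficiency under adaptation within a factor 2, and leaves its exact asymptotics open.

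We ask which constants can be attained simultaneously on an arbitrary collection of classes. Theorem 1 answers this for the *regular* classes defined in Section 2. These include the periodic Sobolev and Besov balls in any dimension, with $1<q<\infty$, $\beta>d/q$, finite second Besov index and any radius. Members of the collection may differ in all these parameters, and also in the choice among equivalent seminorms.

The answer has two parts. On each class whose rate is not the fastest in the collection there is a smallest constant, and one estimator attains all these constants together. On the classes with the fastest rate, if there are any, the constants can be traded against one another, and we describe the trade-off exactly. Thus Tsybakov's constant needs neither a grid nor a known radius. Moreover, an estimator attaining it can be optimal at the same time on the non-Hilbertian classes.

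Our estimator solves no optimal recovery problem. It uses block thresholding [Efroimovich and Pinsker (1984), Hall, Kerkyacharian and Picard (1998), Cai (1999)] with overlapping blocks [Cai and Silverman (2001)]. The additional device is to let the shrinkage weights vary slowly in both position and scale. Near any point the estimator then discards a multiple of a whole local piece of the function. This piece obeys the sharp inequality of whichever class the function belongs to, so the wavelet does not enter the constant.

The results are asymptotic, and Hölder classes ($q=\infty$) are not covered.

## 2. The model and definitions

We observe
$$dY(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad t\in\mathbb T^d=\mathbb R^d/\mathbb Z^d,$$
where $dW$ is standard Gaussian white noise. Limits are taken as $\varepsilon\to0$, and $\ell=\log(1/\varepsilon)$. Fix $p>0$ and put
$$R(T,F)=\sup_{f\in F}\big(E_f\|T-f\|_\infty^p\big)^{1/p},\qquad R(T,0)=R(T,\{0\}).$$
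Estimators $T=T_\varepsilon$ may be randomized, and the suprema involving them are assumed measurable.

Let $\mathcal S_0$ be the space of real functions on $\mathbb R^d$ with Fourier transform in $C_c^\infty(\mathbb R^d\setminus\{0\})$. For a Schwartz function $g$ write
$$g_{h,x}(t)=\sum_{k\in\mathbb Z^d}g\big((t-x+k)/h\big).$$

We use the periodized tensor Meyer basis [Meyer (1992), Chapter 3]. Its $2^d-1$ mother wavelets belong to $\mathcal S_0$, and we collect them in a vector $\psi$. Let $\mathcal D_j$, $j\ge0$, be the set of dyadic cubes of side $2^{-j}$ in $\mathbb T^d$; we call $j$ their level. For $Q\in\mathcal D_j$ with lower corner $x_Q$, put $\psi_Q=2^{jd/2}\psi_{2^{-j},x_Q}$. The components of the $\psi_Q$ and the constant 1 form an orthonormal basis. Set
$$\theta_Q=\int f\psi_Q,\qquad Y_Q=\int\psi_Q\,dY=\theta_Q+\varepsilon\xi_Q,\qquad Y_\varnothing=\int dY=\int f+\varepsilon\xi_\varnothing .$$

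To obtain uniform statements, we allow a class to depend on $\varepsilon$.

**Definition 1.** Let $F=(F_\varepsilon)$ be a family of subsets of $C(\mathbb T^d)$ containing 0. Let $s=s_\varepsilon$ converge to a limit in $(0,\infty)$, and let $0<A<\infty$. The family is *regular*, with smoothness $s$ and constant $A$, if the following conditions hold.

(R1) For some $q\in[1,\infty)$ and $C$, and for all $\varepsilon$, $f\in F_\varepsilon$ and $j$,
$$\Big(\sum_{Q\in\mathcal D_j}|\theta_Q|^q\Big)^{1/q}\le C2^{-j(s+d/2)}.$$

(R2) Let $\varepsilon_n\to0$, $h_n\to0$, $x_n\in\mathbb T^d$ and $f_n\in F_{\varepsilon_n}$. Let $g$ be bounded and continuous on $\mathbb R^d$, with $\|g\|_2\le1$. If
$$h_n^{-s}\int_{\mathbb R^d} f_n(x_n+h_nz)\eta(z)\,dz\to\int g\eta\qquad\text{for all }\eta\in\mathcal S_0,$$
then $|g(0)|\le A$.

(R3) For every $\delta>0$ there is $g\in\mathcal S_0$ with $\|g\|_2\le1$ and $g(0)\ge A-\delta$, such that $h^sg_{h,x}\in F_\varepsilon$ for all $x$ whenever $h$ and $\varepsilon$ are small enough.

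The *exponent* of $F$ is $\rho=2s/(2s+d)$. If $F_\varepsilon$ and $s$ do not depend on $\varepsilon$, we speak of a *regular class*.

Thus $A$ is the greatest height of a bump of unit energy that appears when the class is magnified. No convexity is assumed.

Our examples are the balls $\{f\in C(\mathbb T^d):N(f)\le L\}$ of the seminorms
$$N(f)=\|D^\beta f\|_q\qquad\text{and}\qquad N(f)=\Big(\int_{\mathbb R^d}\|\Delta_y^mf\|_q^\nu\,\frac{dy}{|y|^{\beta\nu+d}}\Big)^{1/\nu}.\tag{2.1}$$
In the Sobolev seminorm, $D^\beta$ is the Fourier multiplier with symbol $|\omega|^\beta\sigma(\omega/|\omega|)$. Here $\sigma$ is smooth, nowhere zero, possibly vector valued, and $\sigma(-\omega)=\overline{\sigma(\omega)}$. This covers $(-\Delta)^{\beta/2}$ and, for integer $\beta$, the array of all derivatives of order $\beta$. In the Besov seminorm, $\Delta^m_y$ is the difference of order $m>\beta$ with step $y$. Both formulas also make sense on $\mathbb R^d$.

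**Proposition 1.** *Let $1<q<\infty$, $\beta>d/q$, $1\le\nu<\infty$ and $L>0$. The balls of (2.1) are regular classes with $s=\beta-d/q$ and*
$$A=C_NL^{1-\rho},\qquad C_N=\sup_{0\ne g\in\mathcal S_0}\frac{\|g\|_\infty}{\|g\|_2^\rho\,N(g)^{1-\rho}} .$$
*Sobolev balls with fixed $q,\sigma$ and parameters $(\beta_\varepsilon,L_\varepsilon)\to(\beta,L)$ form a regular family, with smoothness $\beta_\varepsilon-d/q$ and the same $A$.*

The proof is in the Appendix.

**Remark 1.** For $q=2$ and $\sigma\equiv1$, the Cauchy–Schwarz inequality and an optimization over dilations give
$$C_N^2=\frac{\rho^{-\rho}(1-\rho)^{-(1-\rho)}}{(2\pi)^d}\int_{\mathbb R^d}\frac{d\omega}{1+|\omega|^{2\beta}};\tag{2.2}$$
see Taikov (1968) for $d=1$. For $d=1$ and $N(f)=\|f'\|_q$, one has $C_N=(\gamma/2)^{1/\gamma}$ with $\gamma=3-2/q$ [Sz.-Nagy (1941)].

## 3. Exact adaptation on a collection of classes

For $0<\rho<1$ and $\rho\le a\le1$ define
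$$\varphi(\rho)=\big(4(1-\rho)\varepsilon^2\ell\big)^{\rho/2},\qquad \Gamma(\rho,a)=\Big(1+\frac{p(a-\rho)}{2(1-\rho)}\Big)^{\rho/2}.$$

**Definition 2.** Let $\mathfrak F$ be a nonempty collection of regular classes. A function $c:\mathfrak F\to(0,\infty)$ is *attainable* if one estimator $T$ satisfies
$$\limsup R(T,F)/\varphi(\rho(F))\le c(F)\qquad\text{for every }F\in\mathfrak F.$$

**Theorem 1.** *Let $p>0$, let $\mathfrak F$ be any nonempty collection of regular classes, and put $a=\sup_{F\in\mathfrak F}\rho(F)$. Then $c$ is attainable if and only if both of the following conditions hold.*

(i) *For every $F\in\mathfrak F$ with $\rho(F)<a$,*
$$c(F)\ge A(F)\,\Gamma(\rho(F),a).$$

(ii) *There is a random variable $U\ge0$ such that, for every $F\in\mathfrak F$ with $\rho(F)=a$,*
$$c(F)^p\ge E\max\{U,A(F)-U\}^p .$$

*For $p\ge1$, $U$ may be taken constant, and (ii) is equivalent to*
$$c(F)+c(F')\ge A(F)\qquad\text{whenever }\rho(F)=\rho(F')=a.\tag{3.1}$$

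If $\mathfrak F$ consists of all the balls in Proposition 1, then $a=1$ and (ii) is void. The smallest attainable risk on every ball is then asymptotic to
$$C_NL^{1-\rho}\big(2(p+2)(1-\rho)\,\varepsilon^2\ell\big)^{\rho/2}.\tag{3.2}$$

We now define the estimators. Make the dyadic cubes into a graph by joining each cube to its parent and to the cubes of its own level that touch it. Let $\operatorname{dist}$ be the graph distance. For small $\varepsilon$ put
$$r=\lceil(\log\ell)^{1/2}\rceil,\qquad \kappa=\ell^{1/2}/r,\qquad J=\lfloor(2/d)\log_2(1/\varepsilon)\rfloor .$$
The *block* $B(Q)$ is the ball of radius $r$ about $Q$ in this graph. For an array $z$, write $|z|_{B}^2=\sum_{Q\in B}|z_Q|^2$. Given $a\in(0,1]$, set
$$M_j=\max\big\{1,\;2^{jd}(2^{jd/2}\varepsilon^{1-a})^p\big\},\qquad \lambda_j=(2\log M_j)^{1/2}+3\kappa .$$
Call $Q\in\mathcal D_j$ *significant* if $j\le J$ and $|Y|_{B(Q)}>\varepsilon\lambda_j$. Let $\hat{\mathcal D}$ be the set of significant cubes, and define
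$$\hat f_a=Y_\varnothing+\sum_Qw_Q\,Y_Q\cdot\psi_Q,\qquad w_Q=\big(1-\operatorname{dist}(Q,\hat{\mathcal D})/r\big)_+ ,\tag{3.3}$$
with $w_Q=0$ if $\hat{\mathcal D}$ is empty. The estimator attaining (3.2) is $\hat f_1$.

Condition (ii) requires a correction to (3.3). For $a<1$, let $\tilde f_a$ be $Y_\varnothing$ plus the sum of $Y_Q\cdot\psi_Q$ over the levels with $2^{jd}\le r(\varepsilon^2\ell)^{a-1}$. For $U\ge0$ independent of the data, put
$$\hat f_{a,U}(x)=\hat f_a(x)+\big[\tilde f_a(x)-\hat f_a(x)\big]_{U\varphi(a)},$$
where $[y]_t$ is the point of $[-t,t]$ nearest to $y$.

**Theorem 2.** *Let $F$ be a regular family and let $a=a_\varepsilon\in[\rho,1]$.*

(i) *We have $R(\hat f_a,F)\le(A+o(1))\,\Gamma(\rho,a)\varphi(\rho)$.*

(ii) *If $a=\rho$ and $EU^p<\infty$, then*
$$\limsup R(\hat f_{a,U},F)^p/\varphi(\rho)^p\le E\max\{U,A-U\}^p.$$

**Theorem 3.** *Let $F$ be a regular family and let $T$ be any estimator.*

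(i) *Fix $a\in(\lim\rho,1]$. If $R(T,0)=O(\varepsilon^b)$ for every $b<a$, then*
$$R(T,F)\ge(A-o(1))\,\Gamma(\rho,a)\varphi(\rho).$$

(ii) *Suppose that, along a sequence $\varepsilon\to0$, the variable $\|T\|_\infty/\varphi(\rho)$ converges in law under $f=0$ to a variable $U$ with values in $[0,\infty]$. Then, along this sequence,*
$$\liminf R(T,F)^p/\varphi(\rho)^p\ge E\max\{U,A-U\}^p.$$

These theorems are proved in Sections 6 and 7.

*Proof of Theorem 1.* Suppose that $T$ attains $c$. Every class contains 0, so $R(T,0)=O(\varepsilon^b)$ for all $b<a$. Theorem 3(i) gives (i). If some class has exponent $a$, use the compactness of $[0,\infty]$ to choose a sequence along which $\|T\|_\infty/\varphi(a)$ converges in law under $f=0$. Theorem 3(ii) then gives (ii), with the same $U$ for all such classes.

Conversely, assume (i) and (ii). If no class has exponent $a$, then $\hat f_a$ attains $c$ by Theorem 2(i). Otherwise $EU^p<\infty$, and we use $\hat f_{a,U}$. Theorem 2(ii) covers the classes of exponent $a$. Theorem 2(i) covers the others, because $\|\hat f_{a,U}-\hat f_a\|_\infty\le U\varphi(a)$ and $\varphi(a)=o(\varphi(\rho))$ for $\rho<a$.

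For $p\ge1$, Jensen's inequality allows us to replace $U$ by $EU$. A constant $t\ge0$ with $A(F)-c(F)\le t\le c(F)$ on all classes of exponent $a$ exists exactly when (3.1) holds. ∎

## 4. The loss of efficiency

Following Tsybakov (1998), put
$$\mathrm{LEF}(\mathfrak F)=\inf_T\sup_{F\in\mathfrak F}\frac{R(T,F)}{\inf_{T'}R(T',F)} .$$
In his setting $d=1$, the radius $L$ is fixed, and $W_\beta$ is the Sobolev ball with $q=2$ and $\sigma\equiv1$. Its exponent is $\rho=1-1/(2\beta)$. The smoothness lies in a finite grid $\mathcal B_\varepsilon$ with fixed least point $\beta_1>1/2$, greatest point $\beta^*_\varepsilon$ and gaps at least $\Delta_\varepsilon\in(0,1]$, where
$$\beta_\varepsilon^*\to\infty,\qquad \frac{\Delta_\varepsilon\ell}{(\beta_\varepsilon^*)^2\log\ell}\to\infty.\tag{4.1}$$
Let $\Psi_\beta$ be the value of (3.2) for $W_\beta$. By (2.2) it equals his normalizing factor $\psi_{\beta,\infty}$.

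We use two of his results, both valid under (4.1). His Theorem 1 supplies an estimator $f^*$ satisfying the first relation below, and his Theorem 3 gives the second:
$$\max_{\beta\in\mathcal B_\varepsilon}\frac{R(f^*,W_\beta)}{\Psi_\beta}\to1,\qquad \limsup\mathrm{LEF}(\{W_\beta:\beta\in\mathcal B_\varepsilon\})\le[2(p+2)]^{1/2}.\tag{4.2}$$
For grids that are not too sparse, his lower bound on the loss of efficiency is half of the last constant.

**Theorem 4.** *Let $p>0$.*

(i) *For every regular family, $\inf_TR(T,F)=(A/2+o(1))\varphi(\rho)$.*

(ii) *Fix $q\in(1,\infty)$ and $\sigma$. Let $\mathfrak F$ consist of the Sobolev balls with $(\beta,L)$ in a compact subset of $(d/q,\infty)\times(0,\infty)$ on which $\beta$ is not constant. With $a=\max_{\mathfrak F}\rho$,*
$$\mathrm{LEF}(\mathfrak F)\to2\max_{F\in\mathfrak F}\Gamma(\rho(F),a).$$

(iii) *If (4.1) holds and the gaps of $\mathcal B_\varepsilon$ are bounded uniformly in $\varepsilon$, then*
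$$\mathrm{LEF}(\{W_\beta:\beta\in\mathcal B_\varepsilon\})\to[2(p+2)]^{1/2}.$$

For $W_\beta$, the lower bound in (i) is already in Tsybakov (1998), Theorem 2.

Theorem 2 gives uniformity on compact sets of Sobolev parameters. We do not claim that $\hat f_1$ itself is sharp uniformly over the whole growing range (4.1). It can, however, be combined with $f^*$ so that both guarantees hold.

**Proposition 2.** *Let $d=1$ and assume (4.1). There is an estimator $T$, depending on $L$ and on the grid, such that*
$$\max_{\beta\in\mathcal B_\varepsilon}R(T,W_\beta)/\Psi_\beta\le1+o(1)$$
*and $R(T,F)\le(A+o(1))\Gamma(\rho,1)\varphi(\rho)$ for every regular class $F$.*

## 5. Lemmas

In this section and the next, $F$ and $a$ are as in Theorem 2, $f\in F_\varepsilon$, and $\varepsilon$ is small. Constants $C$ and terms $o(1)$ are uniform in $f$ and $x$. Define $\lambda,u,h$ and the critical level $j^*$ by
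$$\lambda^2=\big(4(1-\rho)+2p(a-\rho)\big)\ell,\qquad u=\varepsilon\lambda=h^{s+d/2},\qquad 2^{-j^*}\le h<2^{1-j^*}.\tag{5.1}$$
Then $\lambda\asymp\ell^{1/2}$ and $h^s=uh^{-d/2}=\Gamma(\rho,a)\varphi(\rho)$. Since $h^d=u^{2(1-\rho)}$, we have $\log M_{j^*}=\lambda^2/2+O(\log\ell)$. Hence $\lambda_{j^*}/\lambda\to1$.

The graph has bounded degree, so a block has at most $e^{Cr}$ elements. For every fixed $C$ we have $e^{Cr}=\ell^{o(1)}$ and $Cr<j^*<J-Cr$.

Let $Q_x$ be the cube of level $j^*$ containing $x$. For $Q\in\mathcal D_j$ put
$$e_Q=u\min\{1,2^{-(j-j^*)(s+d/2)}\}.$$
By (R1), $|\theta_Q|\le Ce_Q$ whenever $j\ge j^*$.

**Lemma 1.** *For all $x$ and $j$,*
$$\sum_{Q\in\mathcal D_j}\big(|\psi_Q(x)|+2^{-j}|\nabla\psi_Q(x)|\big)\le C2^{jd/2},\tag{5.2}$$
$$\sum_{Q\in\mathcal D_j}\big(1+\operatorname{dist}(Q,Q_x)\big)|\psi_Q(x)|\le C(1+|j-j^*|)2^{jd/2},\tag{5.3}$$
$$\sum_{Q}e_Q\big(1+\operatorname{dist}(Q,Q_x)\big)|\psi_Q(x)|\le Ch^s.\tag{5.4}$$

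*Proof.* Suppose that $Q$ is $n$ steps, within level $j$, from the cube of that level containing $x$. Then $\operatorname{dist}(Q,Q_x)\le|j-j^*|+n$. By the rapid decay of $\psi$, the summand in (5.2) is at most $C2^{jd/2}(1+n)^{-d-2}$. At most $C(1+n)^{d-1}$ cubes have a given $n$. This proves (5.2) and (5.3), and summing (5.3) over $j$ with the weights $e_Q$ gives (5.4). ∎

Call $Q$ *heavy* if $|\theta|_{B(Q)}>\varepsilon\kappa$. Let $\mathcal N$ be the nonrandom set of cubes of level at least $j^*-r$ that lie within distance $r$ of a heavy cube.

**Lemma 2.** *The set $\mathcal N$ has at most $e^{Cr}$ elements, all of level at most $j^*+Cr$.*

*Proof.* The block of a heavy cube contains a cube $Q'$ with $|\theta_{Q'}|\ge ue^{-C_1r}$. Every element of $\mathcal N$ is within distance $2r$ of such a $Q'$, whose level is then at least $j^*-3r$. By (R1), the number of these cubes $Q'$ at level $j$ is at most
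$$C\big(e^{C_1r}2^{-(j-j^*)(s+d/2)}\big)^q .$$
This is less than 1 for $j>j^*+Cr$, and its sum over $j\ge j^*-3r$ is at most $e^{Cr}$. Balls of radius $2r$ also have at most $e^{Cr}$ elements. ∎

Define the local piece of $f$ at $x$ by
$$\Theta(x)=\sum_{Q\in B(Q_x)}\theta_Q\cdot\psi_Q(x).$$
The next lemma is a renormalization argument in the spirit of Donoho and Low (1992).

**Lemma 3.** *Let $\delta_\varepsilon\to0$. Then $|\Theta(x)|\le(A+o(1))h^s$, uniformly over $f\in F_\varepsilon$ and $x$ such that $|\theta|_{B(Q_x)}\le(1+\delta_\varepsilon)u$.*

*Proof.* Otherwise there are $\varepsilon_n\to0$ and admissible $f_n,x_n$ with $\liminf h^{-s}|\Theta(x_n)|>A$. Put
$$P_n=\sum_{Q\in B(Q_{x_n})}\theta_Q\cdot\psi_Q,\qquad g_n(z)=h^{-s}P_n(x_n+hz).$$
The coefficients of $P_n$ are bounded by $Ce_Q$. By (5.2), the level $j$ part of $g_n$ is bounded by $C2^{-|j-j^*|\min(s,d/2)}$, and its gradient by $C2^{j-j^*}$. So the $g_n$ are uniformly bounded and equicontinuous. Along a subsequence they converge locally uniformly to a bounded continuous $g$, and $|g(0)|>A$.

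By orthonormality, the integral of $g_n^2$ over a cube of side $1/h$ is $u^{-2}|\theta|^2_{B(Q_{x_n})}\le(1+\delta_{\varepsilon_n})^2$. Fatou's lemma gives $\|g\|_2\le1$.

Fix $\eta\in\mathcal S_0$. We claim that
$$h^{-s}\int(f_n-P_n)(x_n+hz)\,\eta(z)\,dz\to0.\tag{5.5}$$
For $Q\in\mathcal D_j$, the frequencies of $z\mapsto\psi_Q(x_n+hz)$ are of exact order $2^{j-j^*}$. Since also $\int\eta=0$, only the levels with $|j-j^*|\le C_\eta$ contribute to (5.5). At these levels $|\theta_Q|\le C_\eta u$ by (R1), so the corresponding part of $f_n-P_n$ is bounded by $C_\eta h^s$.

For fixed $z$, the cubes outside $B(Q_{x_n})$ are eventually at distance at least $r/2$ from $Q_{x_n+hz}$. By (5.3), that part is therefore $O(h^s/r)$ at $x_n+hz$. Dominated convergence proves (5.5).

Since $\int g_n\eta\to\int g\eta$, condition (R2) now gives $|g(0)|\le A$, a contradiction. ∎

Put $\chi_Q=|\xi|_{B(Q)}$. We have $E\chi_Q\le e^{Cr}\le\kappa$, so Gaussian concentration gives
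$$P(\chi_Q>\kappa+t)\le e^{-t^2/2},\qquad t\ge0.\tag{5.6}$$
Call $Q\in\mathcal D_j$ *false* if $j\le J$ and $\chi_Q>\lambda_j-\kappa$. By the triangle inequality, every significant cube is heavy or false. Let $V$ be the maximum of $\varepsilon2^{jd/2}\chi_Q$ over all $j$ and all false $Q\in\mathcal D_j$, with $V=0$ if there are none.

**Lemma 4.** *For every fixed $K$, $EV^p=O(\ell^{-K}\varepsilon^{pa})$.*

*Proof.* For $Q\in\mathcal D_j$, $j\le J$, and $t\ge0$, (5.6) gives
$$P(\chi_Q>\lambda_j-\kappa+t)\le M_j^{-1}e^{-\kappa^2/2}e^{-t^2/2}.$$
Since $\lambda_j\le C\ell^{1/2}$, it follows that
$$EV^p\le C\ell^{p/2}e^{-\kappa^2/2}\sum_{j\le J}\varepsilon^p2^{jd+jdp/2}M_j^{-1}\le C\ell^{1+p/2}e^{-\kappa^2/2}\varepsilon^{pa}.$$
Finally, $\kappa^2/\log\ell\to\infty$. ∎

## 6. Proofs of the upper bounds

Call a variable $X\ge0$, depending on $f$ but not on $x$, *negligible* if $\sup_fEX^p=o(h^{sp})$. For every $\delta>0$ we have $(y+z)^p\le(1+\delta)y^p+C_\delta z^p$ for $y,z\ge0$. Hence negligible terms do not affect our constants.

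Let $Z=1+\ell^{-1/2}\max|\xi_Q|$, where the maximum includes $\xi_\varnothing$ and all levels up to $J+r$. A union bound gives
$$P(Z>1+t)\le C\varepsilon^{-3}e^{-t^2\ell/C}.\tag{6.1}$$
In particular, every moment of $Z$ is bounded.

*Proof of Theorem 2(i).* We show that, for a negligible $X$ and all $x$,
$$|\hat f_a(x)-f(x)|\le Ah^s\,\mathbf 1\{Q_x\text{ is heavy}\}+X.\tag{6.2}$$
By (R1) the wavelet series of $f$ converges uniformly. Thus $\hat f_a-f=\varepsilon\xi_\varnothing+S-b$, where
$$S=\varepsilon\sum_Qw_Q\,\xi_Q\cdot\psi_Q,\qquad b=\sum_Q(1-w_Q)\,\theta_Q\cdot\psi_Q .$$
The term $\varepsilon|\xi_\varnothing|$ is negligible.

*The term $S$.* If $w_Q>0$, then $B(Q)$ contains a heavy or a false cube. Divide these cubes $Q$ into three groups.

The first group consists of those for which $B(Q)$ contains a false cube $Q'$. Then $|\xi_Q|\le\chi_{Q'}$, so $\varepsilon2^{jd/2}|\xi_Q|\le2^{rd/2}V$, where $j\le J+r$ is the level of $Q$. By (5.2), this group contributes at most $\ell^2V$. This is negligible by Lemma 4, because $\varepsilon^a\le\varepsilon^\rho\le h^s$.

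The second group consists of the remaining cubes of level below $j^*-r$. By (5.2) it contributes at most $C2^{-rd/2}Zh^s$, which is negligible.

All other cubes with $w_Q>0$ lie in $\mathcal N$, and contribute at most
$$X_1=\varepsilon\sum_{Q\in\mathcal N}|\xi_Q|\,\|\psi_Q\|_\infty .$$
By Lemma 2, the $L_{\max(p,1)}$ norm of $X_1$ is at most $e^{Cr}\varepsilon h^{-d/2}=e^{Cr}h^s/\lambda=o(h^s)$. Therefore $\|S\|_\infty$ is negligible.

*The term $b$.* We first note that
$$|\theta_Q|\le CZe_Q\tag{6.3}$$
in each of two cases: when $w_Q<1$, and when $Q\in B(Q_x)$ with $Q_x$ not significant. Above level $j^*$ this follows from (R1). At the other levels, each case forces $|Y_Q|\le\varepsilon\lambda_{j^*}$, and so $|\theta_Q|\le CZu$.

The weights satisfy $|w_Q-w_{Q_x}|\le\operatorname{dist}(Q,Q_x)/r$. Consider the identity
$$b(x)-(1-w_{Q_x})\Theta(x)=\sum_{Q\in B(Q_x)}(w_{Q_x}-w_Q)\,\theta_Q\cdot\psi_Q(x)+\sum_{Q\notin B(Q_x)}(1-w_Q)\,\theta_Q\cdot\psi_Q(x).$$
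A nonzero term of the first sum has $w_Q<1$ or $w_{Q_x}<1$, and a nonzero term of the second has $w_Q<1$. So (6.3) holds for all of them. In both sums the scalar factor is at most $\operatorname{dist}(Q,Q_x)/r$ in absolute value. By (5.4),
$$|b(x)|\le(1-w_{Q_x})|\Theta(x)|+CZh^s/r,\tag{6.4}$$
and the last term is negligible.

If $Q_x$ is not heavy, then $|\theta_Q|\le C\min(u/r,e_Q)$ on its block. By (5.2),
$$|\Theta(x)|\le Ch^s\sum_{i\in\mathbb Z}\min\big(2^{id/2}/r,\;2^{-is}\big)=o(h^s).$$

If $Q_x$ is significant, the first term in (6.4) vanishes.

It remains to treat a heavy $Q_x$ that is not significant. Let $\Omega$ be the event that $\chi_Q\le2\kappa$ for every heavy $Q\in\mathcal D_{j^*}$. These cubes belong to $\mathcal N$, so $P(\Omega^c)\le e^{Cr-\kappa^2/2}\to0$ by (5.6). On $\Omega$,
$$|\theta|_{B(Q_x)}\le\varepsilon(\lambda_{j^*}+2\kappa)=(1+o(1))u,$$
and Lemma 3 gives $|\Theta(x)|\le(A+o(1))h^s$. Off $\Omega$, (6.3) and (5.4) give $|\Theta(x)|\le CZh^s$. The variable $Zh^s\mathbf 1_{\Omega^c}$ is negligible by the Cauchy–Schwarz inequality. This proves (6.2). ∎

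*Proof of Theorem 2(ii).* Now $h^s=\varphi(\rho)$, and the last level $\tilde j$ of $\tilde f_a$ satisfies $2^{(\tilde j-j^*)d}\asymp r$. By (R1) and (5.2), the bias of $\tilde f_a$ is at most $Ch^sr^{-s/d}$.

Suppose that $Q_x$ is heavy. Then $B(Q_x)\subset\mathcal N$, so the cubes of this block contribute at most $X_1$ to the noise in $\tilde f_a(x)$. By (5.3), the other cubes contribute at most
$$\frac{CZu}{r}\sum_{j\le\tilde j}(1+|j-j^*|)2^{jd/2}\le CZh^s\,\frac{\log r}{r^{1/2}} .$$
Thus $|\tilde f_a(x)-f(x)|\le X'$ at all such $x$, with $X'$ negligible. By (6.2), at these points
$$|\hat f_{a,U}-f|\le\big(|\hat f_a-\tilde f_a|-Uh^s\big)_++X'\le(A-U)_+h^s+X+2X'.$$
At all other points, (6.2) gives $|\hat f_{a,U}-f|\le Uh^s+X$. So the sup-norm error is at most $\max\{U,A-U\}h^s$ plus a negligible variable. ∎

*Proof of Proposition 2.* Take $a=1$. The bounds above show that
$$\|\hat f_1-f\|_\infty\le e^{Cr}Zh^s+\ell^2V.$$
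If the left side exceeds $\ell Ah^s$, then either it is at most $2\ell^2V$, or it is at most $Z$ and $Z>\ell^{1/2}$. Lemma 4 and (6.1) therefore give, for every regular family,
$$\sup_{f\in F_\varepsilon}E_f\big[\|\hat f_1-f\|_\infty^p;\ \|\hat f_1-f\|_\infty>\ell Ah^s\big]=o(\varepsilon^p).\tag{6.5}$$

By Proposition 1, the continuity of (2.2) and a subsequence argument, Theorem 2(i) and (6.5) hold for $W_\beta$ uniformly on each compact interval of $\beta$. By diagonalization, they hold uniformly on $[\beta_1,\gamma_\varepsilon+2]$ for some $\gamma_\varepsilon\to\infty$ with $\gamma_\varepsilon+2\le\beta_\varepsilon^*$.

Let $\gamma$ be a grid point in $[\gamma_\varepsilon,\gamma_\varepsilon+1]$ if there is one, and let $\gamma=\gamma_\varepsilon$ otherwise. Put $\gamma'=\gamma+\Delta_\varepsilon$. No grid point lies in $(\gamma,\gamma')$.

By (2.2), uniformly in $\beta\ge\beta_1$,
$$\Psi_\beta\asymp\beta^{-1/2}(\varepsilon^2\ell)^{1/2-1/(4\beta)}.$$
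Together with (4.1), this shows that $\varepsilon=o(\Psi_\beta)$ uniformly on the grid. It also shows that $\zeta=2\ell\Psi_{\gamma'}$ is $o(\Psi_\beta)$ uniformly for $\beta_1\le\beta\le\gamma$, since
$$\Psi_\beta/\Psi_{\gamma'}\ge C^{-1}\exp\big\{\Delta_\varepsilon\ell/(2\beta^*_\varepsilon)^2\big\}.$$

Let $T=f^*$ if $\|f^*-\hat f_1\|_\infty\le\zeta$, and $T=\hat f_1$ otherwise. Then $\|T-\hat f_1\|_\infty\le\zeta$. This settles the grid points $\beta\le\gamma$. It also settles every fixed regular class, since $\zeta=\varepsilon^{1-o(1)}$.

For grid points $\beta\ge\gamma'$, use
$$\|T-f\|_\infty\le\|f^*-f\|_\infty+\|\hat f_1-f\|_\infty\mathbf 1\{\|\hat f_1-f\|_\infty>\zeta/2\}.$$
This holds because, if $T\ne f^*$ and the indicator vanishes, then $\|f^*-f\|_\infty>\zeta/2\ge\|T-f\|_\infty$. Since $W_\beta\subset W_{\gamma'}$, (6.5) shows that the last term has $p$th moment $o(\varepsilon^p)$. Now apply (4.2). ∎

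## 7. Proofs of the lower bounds

As in Tsybakov (1998), we compare the zero function with a bump at an unknown position. The cost of a small risk at zero was identified by Lepski (1990) and Brown and Low (1996). The truncation of likelihood ratios is a standard device in minimax testing; see Ingster (1993) and Lepski and Tsybakov (2000).

*Proof of Theorem 3.* For part (ii) put $a=\rho$. Let $\lambda$ be as in (5.1). Fix a small $\delta>0$, take $g$ from (R3), and now define $h$ by
$$h^{s+d/2}=(1-\delta)\varepsilon\lambda,\qquad\text{so that}\qquad h^s=(1-\delta)^\rho\,\Gamma(\rho,a)\varphi(\rho).$$
Partition $\mathbb T^d$ into $M=\lfloor h^{\delta-1}\rfloor^d$ equal cubes $I_k$ with centers $x_k$. The functions $f_k=h^sg_{h,x_k}$ belong to $F_\varepsilon$. Since $g$ decays rapidly, $f_k$ is $O(h^K)$ outside $I_k$ for every $K$. Hence, uniformly in $k\ne l$,
$$f_k(x_k)\ge(A-\delta-o(1))h^s,\qquad \|f_k\|_2^2\le\big((1-\delta)^2+o(1)\big)\varepsilon^2\lambda^2,\qquad\langle f_k,f_l\rangle=o(\varepsilon^2).$$

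Let $P_k$ and $P_0$ be the laws under $f_k$ and 0, and let $\Lambda_k=dP_k/dP_0$. Put
$$\log\tau=(1-\delta)^{3/2}\lambda^2/2,\qquad\bar P=\frac1M\sum_{k=1}^MP_k,\qquad \Lambda=\frac{d\bar P}{dP_0},\qquad\Lambda'=\frac1M\sum_{k=1}^M\Lambda_k\mathbf 1\{\Lambda_k\le\tau\}.$$
Under $P_k$, $\log\Lambda_k$ is normal with variance $\|f_k\|_2^2/\varepsilon^2$ and mean half of that. Therefore $\max_kP_k(\Lambda_k>\tau)\to0$. For $k\ne l$ we have $E_0\Lambda_k\Lambda_l=\exp(\langle f_k,f_l\rangle/\varepsilon^2)$. It follows that
$$E_0|\Lambda-\Lambda'|\to0,\qquad E_0\Lambda'^2\le1+o(1)+\tau/M.\tag{7.1}$$
Moreover, $\log M=2(1-\delta)(1-\rho)\ell+O(\log\ell)$. Comparing this with $\log\tau$, we find a fixed $\alpha>0$ such that
$$\tau/M\le\varepsilon^{\alpha-p(a-\rho)}.\tag{7.2}$$

(i) Let $G=\{\|T\|_\infty>\delta h^s\}$. Markov's inequality gives $P_0(G)\le\varepsilon^{p(a-\rho)-o(1)}$. By (7.1), (7.2) and the Cauchy–Schwarz inequality,
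$$\bar P(G)\le o(1)+\big(P_0(G)\,E_0\Lambda'^2\big)^{1/2}\to0.$$
So $P_k(G)\to0$ for some $k=k_\varepsilon$. Off $G$ we have $\|T-f_k\|_\infty\ge(A-2\delta-o(1))h^s$. Letting $\delta\to0$ proves (i).

(ii) Now $\tau/M\to0$. By (7.1), $E_0(\Lambda'-1)^2\to0$, and so $E_0|\Lambda-1|\to0$. Thus $U_\varepsilon=\|T\|_\infty/\varphi(\rho)$ converges in law to $U$ under $\bar P$ as well.

Let $\hat k$ be the first index with $\sup_{I_{\hat k}}|T|=\|T\|_\infty$. Then
$$\frac1M\sum_kP_k(\hat k=k)\le\max_kP_k(\Lambda_k>\tau)+\frac\tau M\sum_kP_0(\hat k=k)\to0.$$
If $\hat k\ne k$, the error on $I_{\hat k}$ and the error at $x_k$ give
$$\|T-f_k\|_\infty/\varphi(\rho)\ge\max\{U_\varepsilon,\;(1-\delta)(A-\delta)-U_\varepsilon\}-o(1).$$
Draw $k$ uniformly and the data from $P_k$. The last inequality then holds with probability tending to 1. Fatou's lemma for convergence in law yields
$$\liminf R(T,F)^p/\varphi(\rho)^p\ge E\max\{U,(1-\delta)(A-\delta)-U\}^p.$$
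Let $\delta\downarrow0$ and use monotone convergence. ∎

*Proof of Theorem 4.* (i) For the upper bound, use Theorem 2(ii) with $U=A/2$. For the lower bound, every sequence $\varepsilon\to0$ has a subsequence to which Theorem 3(ii) applies, and $\max\{U,A-U\}\ge A/2$.

(ii) Along any convergent sequence of parameters, the balls form a regular family. By Theorem 2(i) and part (i), the risk ratio of $\hat f_a$ along it is at most $2\Gamma(\rho,a)+o(1)$. Compactness gives the upper bound.

Now let $T$ attain the infimum in the definition of LEF within $o(1)$. Its risk ratios are bounded, so $R(T,0)=O(\varphi(a))$. Theorem 3(i) and part (i) give $\liminf\mathrm{LEF}\ge2\Gamma(\rho(F),a)$ whenever $\rho(F)<a$. Such classes exist, and for them $\Gamma(\rho(F),a)>1=\Gamma(a,a)$. This gives the lower bound.

(iii) The upper bound is in (4.2). Again let $T$ attain the infimum within $o(1)$. Fix $\gamma\ge\beta_1$ and put $\rho_\gamma=1-1/(2\gamma)$. Since the gaps are bounded, there are grid points $\beta_\varepsilon\ge\gamma$ that remain bounded. As $0\in W_{\beta_\varepsilon}\subset W_\gamma$, we get
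$$R(T,0)\le C\inf_{T'}R(T',W_\gamma)=O(\varphi(\rho_\gamma)).$$
This holds for every $\gamma$, so Theorem 3(i) applies with $a=1$. Using it and part (i) along subsequences on which $\beta_\varepsilon$ converges, we obtain
$$\liminf\mathrm{LEF}\ge2(1+p/2)^{\rho_\gamma/2}.$$
Let $\gamma\to\infty$. ∎

## Appendix

*Proof of Proposition 1.* Both seminorms have the form
$$N(f)=\big\|\,y\mapsto\|T_yf\|_q\,\big\|_{L_\nu(\mu)},$$
where $T_y$ is a Fourier multiplier with symbol $m_y$. In the Sobolev case, $\mu$ is a unit point mass and $T_y=D^\beta$. In the Besov case, $T_y=|y|^{-\beta}\Delta_y^m$ and $\mu(dy)=|y|^{-d}dy$.

Let $T_y^h$ be the multiplier on $\mathbb T^d$ with symbol $m_y(h\omega)$, $\omega\in2\pi\mathbb Z^d$. Then
$$\big\|\,\|T_y^hf\|_q\,\big\|_{L_\nu(\mu)}=h^\beta N(f),\qquad T_y^h(\eta_{h,x})=(T_y\eta)_{h,x}\quad(\eta\in\mathcal S_0),\tag{A.1}$$
and the second identity also holds for the adjoints. For $1\le t<\infty$, rapid decay gives
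$$h^{-d/t}\|\eta_{h,x}\|_{L_t(\mathbb T^d)}\to\|\eta\|_{L_t(\mathbb R^d)}\qquad(h\to0),\tag{A.2}$$
uniformly in $x$ and on bounded sets of Schwartz functions $\eta$.

Let $E$ be the atom of $\mu$ in the Sobolev case, and $\{1/2\le|y|\le1\}$ in the Besov case. The function $H(\omega)=\int_E|m_y(\omega)|^2\mu(dy)$ is smooth and positive for $\omega\neq0$. So every $\eta\in\mathcal S_0$ can be written as
$$\eta=\int_ET_y^*\eta^y\,\mu(dy),\qquad\widehat{\eta^y}=m_y\hat\eta/H,\tag{A.3}$$
where the $\eta^y$, $y\in E$, form a bounded set of Schwartz functions. Write $q'=q/(q-1)$.

*Finiteness of $C_N$.* By (A.3), for $g\in L_2(\mathbb R^d)$,
$$\|\eta*g\|_q+\|\eta*g\|_\infty\le C_\eta N(g).\tag{A.4}$$
Take a real $v$ with $\hat v\in C_c^\infty$ equal to 1 near 0, and put $v_t=t^{-d}v(\cdot/t)$. By (A.4) and dilation,
$$\|(v_t-v_{2t})*g\|_\infty\le C\min\{t^{-d/2}\|g\|_2,\;t^sN(g)\}.$$
Summing over $t=2^i$, $i\in\mathbb Z$, shows that $C_N<\infty$.

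*Condition (R1).* Apply (A.3) to a mother wavelet $\eta$. Put $h=2^{-j}$ and $\zeta_Q=(\eta^y)_{h,x_Q}$ for $Q\in\mathcal D_j$. We have $\|\zeta_Q\|_1\le Ch^d$ and $\sum_Q|\zeta_Q|\le C$. Hölder's inequality then gives
$$\Big(\sum_{Q\in\mathcal D_j}|\langle T_y^hf,\zeta_Q\rangle|^q\Big)^{1/q}\le Ch^{d/q'}\|T^h_yf\|_q.$$
Integrate over $E$, multiply by $h^{-d/2}$ and use (A.1). The $\ell_q$ norm of the level $j$ coefficients is at most $Ch^{s+d/2}N(f)$. In the Sobolev case the constant is locally uniform in $\beta$.

*Condition (R2).* Let $f_n,h=h_n,x_n$ and $g$ be as in (R2), and let $\eta$ have components in $\mathcal S_0$. By (A.1), (A.2) and Hölder's inequality,
$$\Big|\int g\,T_y^*\eta\Big|=\lim h^{-s-d}\big|\langle T_y^hf_n,\eta_{h,x_n}\rangle\big|\le\|\eta\|_{q'}\,k(y),\qquad k(y)=\liminf h^{-\beta}\|T_y^hf_n\|_q .$$
This remains true in the Sobolev case with varying $\beta_n\to\beta$, where $k$ is computed with $\beta_n$. Indeed, $(D^\beta)^*\eta=(D^{\beta_n})^*\eta_n$ with $\hat\eta_n=|\omega|^{\beta-\beta_n}\hat\eta$, and $\eta_n\to\eta$ in the Schwartz space.

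If $k(y)<\infty$, the Hahn–Banach theorem provides $G_y\in L_q$ with $\|G_y\|_q\le k(y)$ such that $T_yg-G_y$ annihilates $\mathcal S_0$. This difference is therefore a polynomial. It equals its own convolution with $v$, which lies in $L_2+L_q$, so it is zero. Fatou's lemma and (A.1) now give $N(g)\le L$.

It remains to approximate $g$ by elements of $\mathcal S_0$. Convolution with $v_{1/n}-v_n$ is uniformly bounded and tends strongly to the identity on $L_2$ and on $L_q$, because $1<q<\infty$. Put $g^{(n)}=(v_{1/n}-v_n)*g$. Then $g^{(n)}\to g$ in $L_2$. Since $\nu<\infty$, dominated convergence gives $N(g^{(n)}-g)\to0$. Since $g$ is bounded, continuous and square integrable, $g^{(n)}(0)\to g(0)$.

By (A.4), $g^{(n)}\in L_q$. Take a real $\chi$ with $\hat\chi\in C_c^\infty$ and $\chi(0)=1$. For large $t$, the functions $\chi(\cdot/t)g^{(n)}$ belong to $\mathcal S_0$ and have spectra in one compact subset of $\mathbb R^d\setminus\{0\}$. They have the value $g^{(n)}(0)$ at 0, and converge to $g^{(n)}$ in $L_2$ and $L_q$ as $t\to\infty$. On functions with such spectra, $N\le C\|\cdot\|_q$ by Bernstein's inequality. So they converge in $N$ as well. Passing to both limits,
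$$|g(0)|\le C_N\|g\|_2^\rho N(g)^{1-\rho}\le A.$$

*Condition (R3).* Choose $g\in\mathcal S_0$ nearly attaining $C_N$. After a translation and a change of sign, $g(0)=\|g\|_\infty$. The ratio defining $C_N$ is invariant under dilations and scalar multiples. We can therefore arrange that $\|g\|_2=1$ and that $N(g)$ is slightly less than $L$, with $g(0)\ge A-\delta$. By (A.1) and (A.2),
$$N(h^sg_{h,x})=\big\|\,h^{-d/q}\|(T_yg)_{h,x}\|_q\,\big\|_{L_\nu(\mu)}\to N(g)<L.$$
In the Besov case the passage to the limit is justified by the bound $h^{-d/q}\|(\Delta_y^mg)_{h,x}\|_q\le C\min(1,|y|^m)$. In the Sobolev case the limit also holds jointly as $h\to0$ and $\beta_\varepsilon\to\beta$, since $D^{\beta_\varepsilon}g\to D^\beta g$ in the Schwartz space. The left side does not depend on $x$, and (R3) follows. ∎
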